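\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\begin{document}
\title{A Capacity Staircase in Extremely Diluted Non-Monotonic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extremely diluted Hebbian network of binary neurons stores $2/\pi$ patterns
per connection, and reverse-wedge neurons do not improve on this. We determine
how far this negative result extends. We allow any synaptic rule that is a
function of the products $\xi_i^\mu\xi_j^\mu$, and any odd activation function
with at most $C^{\gamma+o(1)}$ sign changes, where $C$ is the connectivity. The
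patterns are unbiased, updating is parallel, and the number of neurons goes to
infinity before time and $C$. The optimal capacity is proved to be
$A_{1+\lfloor2\gamma\rfloor}$, where $A_\ell$ is the value of a Gaussian
variational problem in $\ell$ dimensions. It equals $2/\pi$ for all
$\gamma<1/2$, exceeds $0.677$ with $O(\sqrt C)$ sign changes, jumps at every
positive multiple of $1/2$, and is asymptotic to $\gamma/\ln\gamma$. The proof
shows that, for all but $o(C)$ patterns, every such network has asymptotically
the flow equation of a neuron that reads $1+\lfloor2\gamma\rfloor$ separate
Hebbian fields.
\end{abstract}

\section*{1. Introduction}

\noindent
In the Hopfield model \cite{Hop}, a neuron takes the sign of its local field.
Replacing the sign by a non-monotonic function often improves the storage of
patterns, but the gain depends on the architecture. We first recall what is
known.

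For the feed-forward perceptron with optimized couplings, replica calculations
give the reverse-wedge unit a larger capacity \cite{BMZ} than the value $2$ of
the monotonic unit \cite{Gar}. Rapidly oscillating activation functions have
recently been studied as well \cite{SWP}. In these works each coupling may
depend on the patterns at all sites.

In fully connected recurrent networks there is a gain already with the Hebb
rule, as Morita observed \cite{Mor}. The Hopfield value $0.138$ rises to about
$0.211$ for binary reverse-wedge neurons \cite{Ino}, and dynamical mean-field
theory gives about $0.36$ for Morita's analog neurons \cite{KM}.

Extremely diluted asymmetric networks behave differently. Derrida, Gardner and
Zippelius \cite{DGZ} solved their dynamics and found the capacity $2/\pi$.
Mainieri and Erichsen \cite{ME} obtained the phase diagram for reverse-wedge
neurons. It contains cycles and chaos (see also \cite{CMNS}), but the capacity
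never exceeds $2/\pi$. Particular local rules other than Hebb's, such as clipped
and forgetful synapses, have been analyzed for monotonic neurons \cite{Som,DN}.

The conclusion of \cite{ME} is easily extended to any fixed activation function
and the Hebb rule, because the field is then a signal plus Gaussian noise, for
which the sign is the best decision. This argument fails when the learning rule
and the activation function are designed together and may vary with the
connectivity $C$. The field need not be close to a Gaussian on the scales that
the neuron resolves. We know of no earlier determination of the capacity in
this generality.

Here we determine it, for odd activation functions with polynomially many sign
changes and for all rules that depend only on the agreements between the two
neurons in the stored patterns. The conclusion of \cite{ME} survives up to
$C^{1/2-\varepsilon}$ sign changes and fails with $O(\sqrt C)$. Beyond that
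point the capacity is a staircase, with one step for each further factor
$\sqrt C$. The networks that attain it store several Hebbian sums in different
digits of one synapse, so that a neuron imitates a cell with several dendritic
branches \cite{PM}. Packing numbers into digits is an old device. The main work
is to show that no other use of non-monotonicity does better.

\section*{2. Diluted network dynamics}

The network has $N$ neurons $S_i=\pm1$ and is presented with $p$ patterns, whose
entries $\xi_i^\mu=\pm1$ are independent and unbiased. The couplings are
\begin{equation}
J_{ij}=C_{ij}\,g(\xi_i^1\xi_j^1,\dots,\xi_i^p\xi_j^p),
\label{rule}
\end{equation}
where the $C_{ij}\in\{0,1\}$, $i\ne j$, are independent with mean $C/N$. The
learning rule $g:\{\pm1\}^p\to\R$ is arbitrary. It covers the Hebb rule
$g(x)=C^{-1}\sum_\mu x^\mu$ and its weighted, clipped, pruned and forgetful
variants.

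All neurons are updated in parallel and independently, $S_i(t+1)$ having mean
$F(h_i(t))$, where $h_i=\sum_jJ_{ij}S_j$. The activation function
$F:\R\to[-1,1]$ is odd and has total variation at most $2K$, with $K\ge1$. If
$F=\pm1$ away from the origin, the neuron is deterministic except at $h=0$, and
$K$ can be taken to be the number of sign changes. The monotonic neuron has
$K=1$ and the reverse wedge has $K=3$.

We start from a noisy version of pattern $\mu$. That is, the variables
$\sigma_i=\xi_i^\mu S_i$ are initially independent with mean $m(0)$, and
independent of the patterns and the graph. Let $N\to\infty$ at fixed $C$, $p$
and $t$. As in \cite{DGZ}, the ancestors of a neuron form a tree with Poisson
degrees, and two typical neurons have disjoint trees. Hence the overlap
$N^{-1}\sum_i\sigma_i(t)$ converges in probability to $m(t)=\E\sigma_i(t)$.

On a tree, the vectors $x_j=(\xi_i^\nu\xi_j^\nu)_{\nu\le p}$ carried by the edges
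$j\to i$ are independent and uniform, and are independent of the $\sigma_j(t)$.
Put $s_j=x_j^\mu\sigma_j(t)$, so that $\xi_i^\mu h_i=\sum_js_jg(x_j)$. The pair
$(s_j,x_j)$ has density $1+m(t)s_jx_j^\mu$ with respect to the uniform law.
Since $F$ is odd, we obtain the flow equation $m(t+1)=f_\mu(m(t))$, with
\begin{equation}
f_\mu(m)=\E\Big[F\Big(\sum_{j=1}^dY_j\Big)\prod_{j=1}^d(1+my_j^\mu)\Big],
\qquad Y_j=s_jg(x_j),\quad y_j=s_jx_j .
\label{flow}
\end{equation}
Here $d$ is Poisson with mean $C$, and under $\E$ the pairs $(s_j,x_j)$ are
independent and uniform. The function $f_\mu$ is odd. For the Hebb rule, the
reverse wedge with threshold $\theta$, and $p/C\to\alpha$, it tends to
\[
\erf\frac{m}{\sqrt{2\alpha}}-\erf\frac{m+\theta}{\sqrt{2\alpha}}
-\erf\frac{m-\theta}{\sqrt{2\alpha}} .
\]
This is Eq.~(8) of \cite{ME}, apart from an overall factor $1/2$ that is printed
there and is absent from the limiting cases of that paper.

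We say that pattern $\mu$ is \emph{$\delta$-recalled} if some orbit of $f_\mu$
satisfies $\limsup_t|m(t)|\ge\delta$. This weak notion includes fixed points,
cycles and chaotic orbits, whether stable or not. The pattern is \emph{stably
$\delta$-recalled} if $f_\mu$ maps into itself some subinterval of $[\delta,1]$
of length at least $\delta$.

Consider sequences of networks $(p,g,F)$ with $C\to\infty$. A sequence has
\emph{exponent} $\gamma\ge0$ if $\limsup\ln K/\ln C\le\gamma$. The capacity
$\alpha_c(\gamma)$ is the supremum of those $\alpha$ for which some sequence of
exponent $\gamma$ has at least $\alpha C$ patterns $\delta$-recalled, for some
fixed $\delta>0$.

To state the result, let $z$ be a standard Gaussian vector in $\R^\ell$. For an
odd measurable $\Phi:\R^\ell\to[-1,1]$, put $\varphi(w)=\E\Phi(w+z)$. Call a
positive semidefinite matrix $R$ \emph{admissible} for $\Phi$ if
$\varphi(w)^2\le w^TRw$ for all $w\in\R^\ell$, and define
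\begin{equation}
A_\ell=\sup_\Phi\ \inf\{\tr R:\ R\text{ admissible for }\Phi\}.
\label{Al}
\end{equation}

\begin{theorem}
Let $\gamma\ge0$ and $\ell=1+\lfloor2\gamma\rfloor$. Then
$\alpha_c(\gamma)=A_\ell$. More precisely:

(a) For every sequence of exponent $\gamma$ and every $\delta>0$, at most
$(A_\ell+o(1))C$ patterns are $\delta$-recalled, however large $p$ is.

(b) For every $0<\alpha<A_\ell$ there are $\delta>0$ and, for all large $C$, a
network with $p=\lceil\alpha C\rceil$ in which every pattern is stably
$\delta$-recalled. Its activation function equals $\pm1$ away from the origin
and has $O(C^{(\ell-1)/2})$ sign changes.
\end{theorem}

\begin{theorem}
The sequence $A_\ell$ is strictly increasing. It satisfies $A_1=2/\pi$,
$A_2>0.677$, and $A_\ell=(1+o(1))\,\ell/(2\ln\ell)$ as $\ell\to\infty$.
\end{theorem}

Thus any fixed improvement on $2/\pi\approx0.637$ requires $C^{1/2-o(1)}$ sign
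changes. For a large load $\alpha$, the least sufficient exponent is
$(1+o(1))\,\alpha\ln\alpha$.

\section*{3. Reduction of the flow equation}

Part (a) of Theorem 1 follows from a description of the possible flow
equations. We write $\preceq$ for the order on symmetric matrices.

\begin{theorem}
Take a sequence of networks of exponent $\gamma$, and let
$\ell=1+\lfloor2\gamma\rfloor$. Along a subsequence, there are a fixed odd
$\Phi:\R^\ell\to[-1,1]$ and vectors $v_\mu\in\R^\ell$, depending on $C$, such
that $\sum_\mu v_\mu v_\mu^T\preceq CI$ and
\[
f_\mu(m)=\varphi(mv_\mu)+o(1),
\]
uniformly in $m\in[-1,1]$ and in all $\mu$ outside a set of $o(C)$ patterns.
\end{theorem}

The right-hand side describes a neuron that applies $\Phi$ to $\ell$ Hebbian
fields, in which pattern $\mu$ is stored with weights $v_\mu$. The proof uses
two lemmas. The first says that a neuron sees its field only through a coarse
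partition. The second bounds the number of independent signals that such a
partition can carry.

\begin{lemma}
Let $Y$ be a real random variable and $M$ a positive integer. There is a
partition of $\R$ into at most $2M$ intervals with the following property. If
$V$ is the interval containing $Y$, then for every square-integrable $\Lambda$
and every $\psi:\R\to[-1,1]$ of total variation at most $2K$,
\[
\big|\E[\psi(Y)\Lambda]-\E[\psi(Y)\,\E[\Lambda|V]]\big|
\le2\|\Lambda\|_2\sqrt{K/M}.
\]
\end{lemma}

\begin{proof}
Take as cells the quantiles of $Y$ of orders $1/M,\dots,(M-1)/M$, as single
points, and the open intervals that remain. Each open interval has probability
at most $1/M$. The oscillation $\omega(V)$ of $\psi$ on the cell $V$ therefore
satisfies $\omega\le2$ and $\E\omega\le2K/M$. The difference to be bounded is
$\E[(\psi(Y)-\E[\psi(Y)|V])\Lambda]$, whose modulus is at most
$\|\omega\|_2\|\Lambda\|_2$.
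\end{proof}

Call a random vector $X$ \emph{sub-Gaussian} if $\E e^{a\cdot X}\le e^{|a|^2/2}$
for all $a$. The uniform vector in $\{\pm1\}^p$ is an example. The property is
preserved by conditional expectations, by orthogonal projections and by sums of
$n$ independent copies divided by $\sqrt n$. It implies $\E X=0$ and
$\Cov X\preceq I$. By Jensen's inequality, for any event $E$, unit vector $a$
and $t>0$,
\begin{equation}
t\,a\cdot\E[X|E]\le\ln\E e^{ta\cdot X}+\ln\frac1{\PP(E)} .
\label{jensen}
\end{equation}
For sub-Gaussian $X$ this gives $|\E[X|E]|^2\le2\ln(1/\PP(E))$.

\begin{lemma}
Fix an integer $k\ge1$ and $A>0$. For $n=2^J\to\infty$, let
$(Z_i,\zeta_i)_{i\le n}$ be independent copies of a finitely valued pair, whose
law may depend on $n$, with $Z_i\in\mathbb Z$ and $\zeta_i\in\R^k$
sub-Gaussian. Put $T=\sum_iZ_i$. If
\[
\Cov\E\Big[n^{-1/2}\sum_i\zeta_i\,\Big|\,T\Big]\succeq(\ln n)^{-A}I,
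\]
then $\max_t\PP(T=t)\le n^{-k/2+o(1)}$.
\end{lemma}

This is a relative of Hal\'asz's inequality \cite{Hal} and of the inverse
Littlewood--Offord theorems \cite{TV,NV}, with a statistical hypothesis in place
of an arithmetic one. The proof borrows the monotonicity of conditional
variances along a random walk \cite{DKS}, the use of entropy increments
\cite{KV}, and Csisz\'ar's argument for conditioned sums \cite{Csi}.

\begin{proof}
For $0\le j\le J$, let $T_j$ be the sum of the first $2^j$ variables $Z_i$, and
put
\[
\chi_j(T_j)=\E\Big[2^{-j/2}\sum_{i\le2^j}\zeta_i\,\Big|\,T_j\Big],
\qquad G_j=\Cov\chi_j(T_j).
\]
For $i<j$, divide the first $2^j$ steps into blocks of length $2^i$, with sums
$T_i^{(b)}$, and let $\Sigma_{ij}=2^{-(j-i)/2}\sum_b\chi_i(T_i^{(b)})$.
Conditioning first on all the block sums shows that
$\chi_j(T_j)=\E[\Sigma_{ij}|T_j]$. Hence
\begin{equation}
\Cov\big(\Sigma_{ij}-\chi_j(T_j)\big)=G_i-G_j ,
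\label{pyth}
\end{equation}
and $I\succeq G_0\succeq\dots\succeq G_J\succeq(\ln n)^{-A}I$.

Let $w=\lceil J^{1/3}\rceil$. Call $j\in[w,J-w]$ \emph{good} if
\[
\ln\det G_{j-w}-\ln\det G_{j+1}\le1/w .
\]
These differences are nonnegative, and their sum over $j$ is at most
$(w+1)kA\ln\ln n$. So $J-o(J)$ indices are good.

For good $j$, write $G=G_{j-w}$ and $D_j=T_{j+1}-T_j$, and set
\[
a_j=G^{-1/2}\chi_j(D_j),\qquad b_j=G^{-1/2}\chi_{j+1}(T_{j+1}).
\]
The eigenvalues of $G^{-1/2}G_jG^{-1/2}$ and $G^{-1/2}G_{j+1}G^{-1/2}$ lie in
$[e^{-1/w},1]$. By (\ref{pyth}), up to errors that vanish in $L^2$, $b_j$ is the
normalized sum of the $2^{w+1}$ independent vectors
$G^{-1/2}\chi_{j-w}(T_{j-w}^{(b)})$, and $a_j$ is the normalized sum of the last
$2^w$ of them. These vectors have covariance $I$ and third moments
$O((\ln n)^{3A/2})=o(2^{w/2})$. By Lyapunov's central limit theorem, along any
sequence of good indices,
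\begin{equation}
(a_j,b_j)\longrightarrow\big(z,(z+z')/\sqrt2\big)\quad\text{in law},
\label{pair}
\end{equation}
where $z$ and $z'$ are independent standard Gaussian vectors in $\R^k$.

Let $t$ be the most likely value of $T$ and $P_*=\PP(T=t)$. We may assume
$P_*\ge n^{-k/2}$. Let $P$ be the law of $(Z_i)_{i\le n}$ and $Q$ its conditional
law given $T=t$. Their relative entropy is $\mathcal D(Q\|P)=\ln(1/P_*)$.
Relative entropy with respect to a product measure is superadditive, and $Q$ is
exchangeable. Thus, for $j\le J-w$, the first $2^{j+1}$ steps have relative
entropy at most $2^{1-w}\ln(1/P_*)\to0$. By Pinsker's inequality, (\ref{pair})
also holds under $Q$.

The increments $D_j$ are independent under $P$. Under $Q$ we have
$T_{j+1}=t-\sum_{i>j}D_i$, so $b_j$ is a function of $D_{>j}=(D_i)_{i>j}$. The
chain rule and the data-processing inequality give
\[
\ln\frac1{P_*}\ge\sum_{j<J}\mathcal D\big(Q_{D_j,D_{>j}}\,\|\,P_{D_j}\otimes Q_{D_{>j}}\big)
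\ge\sum_{j\ \rm good}\mathcal D\big(Q_{a_j,b_j}\,\|\,P_{a_j}\otimes Q_{b_j}\big).
\]
Relative entropy is jointly lower semicontinuous under weak convergence
\cite{Pos}. So the smallest term in the last sum has lower limit at least the
mutual information of $z$ and $(z+z')/\sqrt2$, which is $(k/2)\ln2$. There are
$J-o(J)$ terms, and therefore $\ln(1/P_*)\ge(k/2-o(1))\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Write $L=\ln C$, so that $\ln K=O(L)$. We may assume $p>\ell$, since a bounded
number of patterns can be discarded. All estimates are uniform in $m$ and in the
patterns that have not been discarded. We use repeatedly that an average of
translates of $F$ has values in $[-1,1]$ and total variation at most $2K$.

\medskip\noindent\emph{Step 1: single synapses.}
Apply Lemma 1 to $Y=Y_1$ with $M=\lceil KC^4\rceil$, and let $r\in\R^p$ be the
conditional expectation of $y_1$ given the cell of $Y_1$. This vector is
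sub-Gaussian. By (\ref{jensen}), $\E|r|^2$ is at most twice the entropy of the
cell, so
\begin{equation}
\E|r|^2=O(L).
\label{trace}
\end{equation}
Both $1+my_j^\mu$ and $1+mr_j^\mu$ are probability densities. Replace the first
by the second in (\ref{flow}), one factor at a time. By Lemma 1 each replacement
costs $O(C^{-2})$, so the total error is $O(1/C)$. Discard the patterns with
$\E(r^\mu)^2>L^2/C$. By (\ref{trace}) there are $O(C/L)$ of them.

\medskip\noindent\emph{Step 2: blocks of synapses.}
Let $n$ be the power of two in $[C/L^5,2C/L^5)$ and let
$B=\lfloor C/n\rfloor-1$. Then $B\le L^5$, $B\to\infty$, and
$\kappa:=n\E(r^\mu)^2\le2L^{-3}$. Since $n\gg\sqrt C$, we may condition on
$0\le d-nB\le3n$ at a cost $o(1)$. The product of the last $d-nB$ densities is
within $(e^{3\kappa}-1)^{1/2}=o(1)$ of $1$ in $L^2$, so we drop it. Averaging $F$
over the last $d-nB$ terms of its argument gives a function $\tilde F$ that
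does not depend on $\mu$ or $m$.

The other inputs form $B$ independent blocks. For one block, put
\[
H=\sum_{j\le n}Y_j,\qquad W=n^{-1/2}\sum_{j\le n}r_j,\qquad
\Lambda=\prod_{j\le n}(1+mr_j^\mu).
\]
Apply Lemma 1 to $H$, now with $M=\lceil KB^4\rceil$. Let $V$ be the cell of
$H$, and put $u=\E[W|V]$ and $\bar\Lambda=\E[\Lambda|V]$. Since
$\E\Lambda^2\le e^\kappa$, replacing $\Lambda$ by $\bar\Lambda$ in each block in
turn costs $O(1/B)$ in total. Thus
\begin{equation}
f_\mu(m)=\E\Big[\tilde F\Big(\sum_{b\le B}H_b\Big)\prod_{b\le B}\bar\Lambda_b\Big]+o(1).
\label{blocks}
\end{equation}
The terms of degree two or more in the expansion of $\Lambda$ have total squared
norm at most $e^\kappa-1-\kappa\le\kappa^2$. Hence
\begin{equation}
\bar\Lambda=1+m\sqrt n\,u^\mu+\Delta,\qquad \E\Delta=0,\qquad
B\,\E\Delta^2=O(1/L).
\label{lin}
\end{equation}

\medskip\noindent\emph{Step 3: $u$ has at most $\ell$ significant directions.}
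Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Cov u$. We claim
that
\begin{equation}
\sum_{i>\ell}\lambda_i=O(1/L).
\label{tail}
\end{equation}

Let $\Pi$ project onto the eigenvectors of $\Cov r$ with eigenvalue at least
$L^{-4}$. By (\ref{trace}), its rank is $O(L^5)$. For a unit vector $a$ with
$\Pi a=0$ and $0\le t\le1$, the sub-Gaussian property gives
$\E e^{ta\cdot r}\le1+t^2L^{-4}/2+O(t^3)$. Taking $t=L^2/\sqrt n$, we find
$\E e^{L^2a\cdot W}\le e$ for large $C$. By (\ref{jensen}), on a cell of
probability $q$,
\[
|(I-\Pi)u|\le L^{-2}\big(1+\ln(1/q)\big).
\]
The cells with $\ln(1/q)>\ln(2M)+t$ have total probability at most $e^{-t}$.
Therefore $\E|(I-\Pi)u|^2=O(L^{-2})$, and the eigenvalues $\lambda_i$ with
$i>\operatorname{rank}\Pi$ sum to $O(L^{-2})$. To prove (\ref{tail}), it remains
to show that $\lambda_{\ell+1}<L^{-6}$ for large $C$.

Suppose that this fails along a subsequence. Let $\zeta_j\in\R^{\ell+1}$ be the
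coordinates of $r_j$ along the first $\ell+1$ eigenvectors of $\Cov u$, and put
$X=n^{-1/2}\sum_j\zeta_j$. Then $\Cov\E[X|V]\succeq L^{-6}I$.

We round the field to a lattice. Since $H$ takes finitely many values, $V$ is
determined by the position of $H$ relative to a set $\mathcal C$ of at most $2M$
cut points, none of which is a value of $H$. Put $\varepsilon=L^{-20}$, and let
$\rho>0$ be the least number with
$\PP(\operatorname{dist}(H,\mathcal C)\le\rho)\ge\varepsilon$. Put
$\tau=\rho\sqrt{\varepsilon/n}$. Independently for each $j$, round $Y_j/\tau$ at
random to an adjacent integer $Z_j$ with conditional mean $Y_j/\tau$, and let
$T=\sum_jZ_j$. Chebyshev's inequality gives
\[
\PP\big(|\tau T-H|\ge\rho\ \big|\ Y_1,\dots,Y_n\big)\le\varepsilon/4 .
\]
This has two consequences.

First, with probability at least $\varepsilon/2$, the point $\tau T$ lies within
$2\rho$ of $\mathcal C$. That leaves at most $2M(4\sqrt{n/\varepsilon}+1)$ values
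for $T$. Since $M\le C^{\gamma+o(1)}$ and $n=C^{1-o(1)}$,
\begin{equation}
\max_t\PP(T=t)\ge n^{-\gamma-1/2-o(1)}.
\label{atom}
\end{equation}

Second, $\PP(\operatorname{dist}(H,\mathcal C)<\rho)<\varepsilon$. So, outside an
event of probability $2\varepsilon$, $\tau T$ and $H$ lie between the same cut
points. For a unit vector $a$, let $\beta=a\cdot\E[X|V]$, a sub-Gaussian function
of $V$. Truncate this function at $\pm L$ and evaluate it at the cell of
$\tau T$. The result is a function $\beta'$ of $T$ with
$\|\beta-\beta'\|_2=O(L\sqrt\varepsilon)=O(L^{-9})$. Hence
\[
\E\big(\E[a\cdot X|T]\big)^2\ge2\E[\beta'\,a\cdot X]-\E\beta'^2
\ge\E\beta^2-O(L^{-9})\ge\tfrac12L^{-6}.
\]

Lemma 2 now applies with $k=\ell+1$ and $A=7$. Comparison with (\ref{atom})
gives $\ell+1\le2\gamma+1$, which contradicts $\ell>2\gamma$. This proves
(\ref{tail}).

\medskip\noindent\emph{Step 4: the Gaussian limit.}
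What remains is a local asymptotic normality argument in the manner of Le Cam
\cite{LeC}. Let $U\in\R^\ell$ be the coordinates of $u$ along the first $\ell$
eigenvectors. It is sub-Gaussian, with covariance $\Gamma\preceq I$. We can
write $u^\mu=e_\mu\cdot U+u_\perp^\mu$, where
\[
\sum_\mu e_\mu e_\mu^T=I,\qquad \sum_\mu\E(u_\perp^\mu)^2=O(1/L).
\]
Discard the $O(CL^{-1/2})$ patterns with $C\,\E(u_\perp^\mu)^2>L^{-1/2}$. For a
fixed $D$, also discard those with $C|e_\mu|^2>D$, of which there are at most
$\ell C/D$. Then $a=m\sqrt{nB}\,e_\mu$ is bounded, and (\ref{lin}) becomes
\[
\bar\Lambda=1+a\cdot U/\sqrt B+\Delta',\qquad\E\Delta'=0,\qquad
B\,\E\Delta'^2\to0 .
\]
With $q=a^T\Gamma a$, Taylor expansion and the Cauchy--Schwarz inequality give,
up to errors $o(1/B)$,
\[
\E\bar\Lambda^2=1+\frac qB,\qquad
\E\big[\bar\Lambda e^{a\cdot U/\sqrt B}\big]=1+\frac{3q}{2B},\qquad
\E e^{2a\cdot U/\sqrt B}=1+\frac{2q}B .
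\]
Put $\bar U=B^{-1/2}\sum_bU_b$. Raising these three identities to the power $B$
shows that
\[
\E\Big(\prod_b\bar\Lambda_b-e^{a\cdot\bar U-q/2}\Big)^2=e^q-2e^q+e^q+o(1)=o(1).
\]
So the product in (\ref{blocks}) can be replaced by $e^{a\cdot\bar U-q/2}$.

Pass to a subsequence along which $\Gamma\to\Gamma_\infty$ and the pair
$(\tilde F(\sum_bH_b),\bar U)$ converges in law. By the central limit theorem,
the limit can be written as $(\Xi,\Gamma_\infty^{1/2}z)$, with $|\Xi|\le1$ and
$z$ standard Gaussian. Put $\Phi(z)=\E[\Xi|z]$. Since $\bar U$ is sub-Gaussian,
the exponentials are uniformly integrable, and their expectations against
$\tilde F$ are equicontinuous in $a$ on bounded sets. Consequently
\[
f_\mu(m)=\E\big[\Phi(z)e^{w\cdot z-|w|^2/2}\big]+o(1)=\varphi(w)+o(1),
\qquad w=\Gamma_\infty^{1/2}a .
\]
Take $v_\mu=\sqrt{nB}\,\Gamma_\infty^{1/2}e_\mu$. Then $w=mv_\mu$ and
$\sum_\mu v_\mu v_\mu^T=nB\Gamma_\infty\preceq CI$. Letting $D\to\infty$ slowly
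with $C$ leaves $o(C)$ discarded patterns. Finally, $f_\mu$ is odd, so $\Phi$
may be replaced by its odd part.
\end{proof}

\section*{4. Storage capacity}

We now count the patterns that a reduced flow equation can recall, and then
build networks that attain this count.

\begin{proof}[Proof of Theorem 1(a)]
Suppose that at least $\alpha C$ patterns are $\delta$-recalled along a
subsequence, with $\alpha>A_\ell$. Apply Theorem 3 to that subsequence. Choose
an admissible $R$ and $\eta\in(0,1)$ with $\tr R<(1-\eta)^2\alpha$. Since
$\sum_\mu v_\mu^TRv_\mu\le C\tr R$, at most $C\tr R/(1-\eta)^2$ patterns have
$v_\mu^TRv_\mu\ge(1-\eta)^2$. All but $o(C)$ of the others satisfy
\[
|f_\mu(m)|\le(1-\eta)|m|+o(1)\qquad\text{for all }m .
\]
Their orbits have $\limsup_t|m(t)|=o(1)$, so they are not $\delta$-recalled for
large $C$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 1(b)]
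\emph{Choice of the weights.} Take $\alpha<\alpha'<A_\ell$, and a function $\Phi$
for which every admissible matrix has trace larger than $\alpha'$. Let
$\mathcal V=\{w/\varphi(w):\varphi(w)>0\}$. A matrix $R\succeq0$ is admissible
exactly when $v^TRv\ge1$ on $\mathcal V$.

The convex hull of $\{vv^T:v\in\mathcal V\}$ meets the open convex set of
symmetric matrices $X$ with $\alpha'X\prec I$. Otherwise, separation would give
a symmetric $R\ne0$ with $v^TRv\ge\sup_X\tr RX$ on $\mathcal V$. The supremum is
finite only if $R\succeq0$, and then it equals $\tr R/\alpha'$. A multiple of
$R$ would be admissible with trace $\alpha'$. Hence there are finitely many
$v^{(i)}\in\mathcal V$, and positive $\pi_i$ summing to one, with
$\alpha'\sum_i\pi_iv^{(i)}v^{(i)T}\prec I$.

We rescale these vectors to make the fixed points stable. For $v\in\mathcal V$,
the function $\rho(t)=\varphi(tv)/t$ is even and real analytic, tends to $0$ at
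infinity, and takes the value $1$. Let $t_0\ge0$ be a maximizer, so that
$\rho(t_0)\ge1$ and $\rho'(t_0)=0$. For $t$ slightly above $t_0$, the derivative
$\rho'(t)$ is negative and small. The map $m\mapsto\varphi(mv/\rho(t))$ then has
the fixed point $\varphi(tv)\in(0,1)$, with slope $1+t\rho'(t)/\rho(t)\in(0,1)$.
Replace each $v^{(i)}$ by the corresponding vector $v/\rho(t)$. If each $t$ is
close enough to its $t_0$, then
\[
G:=\alpha\sum_i\pi_iv^{(i)}v^{(i)T}\prec I .
\]
For some $\delta>0$, each map $m\mapsto\varphi(mv^{(i)})$ sends a closed interval
$I_i\subset[\delta,1]$ of length $\delta$ into its interior. It suffices to
approximate these maps uniformly. We may also assume $G\succ0$, by restricting
to the span of the $v^{(i)}$ and averaging $\Phi$ over the orthogonal
directions. This can only lower $\ell$.

\medskip\noindent\emph{A binary decision function.}
The function $\Phi_1(x)=\E\Phi(x+(I-G)^{1/2}z)$ is odd and Lipschitz, and
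$\varphi(w)=\E\Phi_1(w+G^{1/2}z)$. Put
\[
\Psi(x)=\sgn\Big(\Phi_1(x)+\frac2\pi\arcsin(\sin\omega x_1)\Big).
\]
The triangular wave is uniformly distributed on $[-1,1]$ over each period. So,
as $\omega\to\infty$, $\Psi$ tends to $\Phi_1$ weakly against integrable
functions. Fix $\omega$ so large that $\E\Psi(mv^{(i)}+G^{1/2}z)$ approximates
$\varphi(mv^{(i)})$ as closely as required for all $|m|\le1$ and all $i$, and
that $2\omega/\pi$ exceeds the Lipschitz constant of $\Phi_1$. The argument of
the sign is then strictly monotone in $x_1$ between consecutive extrema of the
wave. Thus $\Psi$ is odd, it is continuous and nonzero outside a closed null
set, and it changes sign $O(1)$ times on any segment of bounded length parallel
to the first axis.

\medskip\noindent\emph{The network.}
Divide the $p=\lceil\alpha C\rceil$ patterns into groups of sizes
$p_i=(\pi_i+o(1))p$, and put $v_\mu=v^{(i)}$ in group $i$. For
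$y\in\{\pm1\}^p$, let
\[
X(y)=C^{-1/2}\sum_\mu v_\mu y^\mu .
\]
Take large constants $\lambda$ and $b$. Let $q(y)\in\mathbb Z^\ell$ be
$\lambda X(y)$ with its coordinates rounded toward zero, and let $\beta$ be the
least odd integer exceeding $b\lambda\sqrt C$. The learning rule is
\[
g(y)=\sum_{k=1}^\ell\beta^{k-1}q_k(y).
\]

An integer $h$ with $|h|<\beta^\ell/2$ has a unique expansion
$h=\sum_k\beta^{k-1}D_k(h)$ with integer digits $|D_k(h)|<\beta/2$. Set
$F(h)=\Psi(D(h)/(\lambda\sqrt C))$ whenever this is defined and nonzero, and
$F(h)=\sgn h$ at all other integers. Extend $F$ to $\R$ by rounding $h$ away
from zero. This function is odd and equals $\pm1$ away from the origin. For
each of the $\beta^{\ell-1}$ values of the higher digits, it changes sign $O(1)$
times as $D_1$ varies. Hence $K=O(C^{(\ell-1)/2})$.

Since $g$ is odd, $Y_j=g(y_j)$ in (\ref{flow}). The digits of the field are the
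coordinates of $\sum_jq(y_j)$, provided that these are all less than $\beta/2$
in modulus. Writing $e=q/\lambda-X$, we have $|e|\le\sqrt\ell/\lambda$ and
\begin{equation}
\frac1{\lambda\sqrt C}\sum_{j\le d}q(y_j)
=\frac1{\sqrt C}\sum_{j\le d}X(y_j)+\frac1{\sqrt C}\sum_{j\le d}e(y_j).
\label{digits}
\end{equation}
Give the $y_j$ the density $1+my^\mu$. The first sum on the right is compound
Poisson, with mean $mv_\mu$ and covariance $C^{-1}\sum_\nu v_\nu v_\nu^T\to G$.
It is asymptotically Gaussian, because $X(y)$ has bounded third moments.

The second sum has total variance at most $\ell/\lambda^2$. Its mean is
$m\sqrt C\,\E[e(y)y^\mu]$, with $y$ uniform. If $\mu$ is in group $i$, symmetry
within the group gives
\[
|\E[e(y)y^\mu]|=\frac1{p_i}\Big|\E\Big[e(y)\sum_{\nu\in\,{\rm group}\ i}y^\nu\Big]\Big|
\le\frac{\sqrt\ell}{\lambda\sqrt{p_i}} .
\]
So the second sum is $O(1/\lambda)$ in $L^2$. In particular, (\ref{digits}) is
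bounded in $L^2$, and a digit overflows with probability $O(b^{-2})$. Since
$\Psi$ is continuous and nonzero outside a closed null set,
\[
\lim_{\lambda,b\to\infty}\ \limsup_{C\to\infty}\ \sup_{\mu,m}
\big|f_\mu(m)-\E\Psi(mv_\mu+G^{1/2}z)\big|=0 .
\]
For suitable fixed $\lambda$ and $b$, and all large $C$, every $f_\mu$ therefore
maps the interval $I_i$ of its group into itself.
\end{proof}

It remains to study the numbers $A_\ell$.

\begin{proof}[Proof of Theorem 2]
For a unit vector $a$, we have
$|a\cdot\nabla\varphi(w)|=|\E[\Phi(w+z)\,a\cdot z]|\le\sqrt{2/\pi}$. Also
$\varphi(0)=0$, so $(2/\pi)I$ is always admissible and $A_\ell\le2\ell/\pi$. For
$\ell=1$ and $\Phi=\sgn$ we have $\varphi'(0)=\sqrt{2/\pi}$. Hence $A_1=2/\pi$.

Given $\Phi$ on $\R^\ell$ and $T\ge2$, define $\Phi_+(x,t)$ on $\R^{\ell+1}$ to
be $\Phi(x)$ if $|t|\le T$, and $\sgn t$ otherwise. The extra field thus
overrules the others when it is large. Then
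\[
\varphi_+(w,0)=\erf(T/\sqrt2)\,\varphi(w),
\]
\[
\varphi_+(0,T+1)=\PP(z_1>-1)-\PP(z_1>2T+1)>0.84 .
\]
The first relation constrains the upper $\ell\times\ell$ block of an admissible
matrix, and the second constrains its last diagonal entry. Therefore
\[
A_{\ell+1}\ge\erf(T/\sqrt2)^2A_\ell+\frac{0.84^2}{(T+1)^2}.
\]
For large $T$ the right-hand side exceeds $A_\ell$. For $\ell=1$ and $T=3$ it
exceeds $0.6331+0.0441>0.677$.

Now fix $\varepsilon\in(0,1)$ and let $\ell\to\infty$. For the lower bound, let
$\Phi(x)$ be the sign of the coordinate of largest modulus. If $w$ lies on a
coordinate axis and $|w|=(1+\varepsilon)\sqrt{2\ln\ell}$, then
$|\varphi(w)|\to1$. Every diagonal entry of an admissible matrix is thus at
least $(1-o(1))/(2(1+\varepsilon)^2\ln\ell)$.

For the upper bound, take any $\Phi$ and put $a^2=2(1-\varepsilon)\ln\ell$ and
$\eta=1/\ln\ell$. Choose a maximal family of orthogonal vectors $w_1,\dots,w_k$
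with $|w_i|\le a$ and $\varphi(w_i)>\eta|w_i|$. Since $\Phi$ is odd,
\[
\frac{\varphi(w_i)}{|w_i|}=\E[\Phi(z)X_i],\qquad
X_i=\frac{e^{-|w_i|^2/2}\sinh(w_i\cdot z)}{|w_i|}.
\]
The $X_i$ are independent and symmetric. Put $q=1+\varepsilon$. If $|w_i|\ge1$,
then $\|X_i\|_q\le e^{\varepsilon|w_i|^2/2}$. If $|w_i|\le1$, then
$\|X_i\|_2^2=\sinh(|w_i|^2)/|w_i|^2\le2$. It follows that
\[
k\eta\le\E\Big|\sum_iX_i\Big|\le\E\Big(\sum_iX_i^2\Big)^{1/2}
\le\Big(\sum_i\E|X_i|^q\Big)^{1/q}\le2k^{1/q}e^{\varepsilon a^2/2}.
\]
Hence $k\le(2\ln\ell)^{q/\varepsilon}\ell^{1-\varepsilon^2}=o(\ell/\ln\ell)$.

Let $P$ project onto the span of the $w_i$. If $|w|\le a$, maximality and the
gradient bound give
\[
|\varphi(w)|\le|\varphi(w-Pw)|+|Pw|\le\eta|w|+|Pw|.
\]
If $|w|>a$, then $|\varphi(w)|\le|w|/a$. So $R=(a^{-2}+2\eta^2)I+2P$ is
admissible. Its trace is at most $(1+o(1))\,\ell/(2(1-\varepsilon)\ln\ell)$,
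uniformly in $\Phi$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section*{5. Conclusion}

The absence of a capacity gain found in \cite{ME} holds for every rule of the
form (\ref{rule}) and every odd activation function with at most
$C^{1/2-\varepsilon}$ sign changes. The exponent $1/2$ cannot be raised. Each
factor $\sqrt C$ lets the neuron read one more Hebbian field. The reason appears
in Lemma 2: a sum of about $C$ independent inputs cannot carry one more signal
without spreading over about $\sqrt C$ times as many distinguishable values.

The gain has two costs. The networks of Theorem 1(b) need synapses and fields
of polynomial precision in $C$. Moreover, the additional patterns need a cue of
finite size. Indeed, the limiting flows of Theorem 3 have slopes
$\nabla\varphi(0)\cdot v_\mu$ at $m=0$, and the squares of these slopes sum to
at most $2C/\pi$, whatever $\ell$ is. So the zero solution of the limiting flow
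is unstable for at most $2C/\pi$ patterns.

We have not evaluated $A_\ell$ exactly for $\ell\ge2$, nor resolved the jumps on
scales finer than $C^{o(1)}$. Rules that depend on $\xi_i$ and $\xi_j$
separately, and activation functions that are not odd, are also outside our
results, since their dynamics need not close on a single overlap.

\end{document}
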